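\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\KL}{KL}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\mL{\mathcal{L}}

\begin{document}

\begin{center}
{\bf\Large Coupled Subsampling Attains the Optimal Error of One-Step and Low-Feedback Designs in Stochastic Block Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask which entries of a large adjacency matrix should be read for community detection, and whether the best choice can be decoded quickly. The network has $N$ nodes and follows a stochastic block model with known, fixed block proportions and a known connectivity matrix $\rho B$. Here $B$ is fixed, with positive entries and distinct rows, while $\rho\to0$ and $N\rho\to\infty$. The budget is $bN/\rho$ entries for a fixed $b>0$. We prove that the smallest misclustered rate over all one-step (non-adaptive) designs and all estimators converges to an infimum over finite density-evolution recursions. A design decoded by belief propagation comes arbitrarily close to this limit, with the same budget and in expected time linear in the budget. We prove the corresponding result for multi-step designs that use $o(N)$ bits of feedback, and show that two steps suffice. This class contains every adaptive rule for selecting nodes and reading their columns. Thus, within these classes, optimally designed samples have no gap between statistical and computational performance. No assortativity, balance, rank or weak-signal condition is needed.
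\end{abstract}

\section{INTRODUCTION}

When a network is too large to process in full, communities must be estimated from part of its adjacency matrix. Deng et al.\ (2021) proposed subsampling spectral clustering (SSC), which draws $n$ of the $N$ nodes at random and clusters the whole network from the resulting $N\times n$ matrix in $O(Nn)$ time. Other methods retain entries independently (Zhang et al., 2022) or read many small subgraphs (Mukherjee et al., 2021). Each method fixes a design and then analyzes an estimator. This leaves open how accurate any method can be for a given number of entries, and whether that accuracy is compatible with $O(Nn)$ time. Deng et al.\ also ask what a multi-step scheme could extract.

Existing answers mainly concern budgets large enough for the error to vanish. Yun and Proutiere (2014) found the order of the required budget under random and adaptive sampling, and later obtained optimal error exponents (Yun and Proutiere, 2016, 2019). Mu et al.\ (2022) use a pilot sample to select informative blocks. Basu et al.\ (2026) study exact recovery from neighborhood queries. We consider the smaller budget $bN/\rho$, where $\rho$ is the order of the edge probabilities. It corresponds to $n=b/\rho$ sampled nodes, so only $O(N)$ edges are seen and a constant fraction of nodes is misclustered.

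This regime is difficult even for a single design. Uniform sampling of entries produces a block model of bounded average degree. With sufficiently many communities, that model has a phase in which exhaustive search finds the communities (Banks et al., 2016; Abbe and Sandon, 2018) but efficient algorithms are conjectured to fail (Decelle et al., 2011). Formulas for its mutual information were obtained in disassortative models (Coja-Oghlan et al., 2018) and for two symmetric communities (Yu and Polyanskiy, 2023). Dominguez and Mourrat (2024) describe the obstacles in general. An optimal method must compete with exhaustive search on this design and on every other one, however irregular.

Spatial coupling removes such computational barriers in coding (Kudekar et al., 2011), compressed sensing (Donoho et al., 2013) and Gaussian rank-one estimation (Barbier et al., 2016). The closest precedent for our result is the optimal group testing design of Coja-Oghlan et al.\ (2020). Those analyses use an explicit formula for the information-theoretic limit. Yun and Proutiere (2014) already drew on the coupling idea, by clustering a small reference set and attaching the other nodes to it.

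We propose coupled subsampling clustering (CSC). It labels a small sample of nodes, reads a structured random set of further entries, and runs belief propagation. For block models with known parameters, under the assumptions of Section 3.1, we show that CSC comes arbitrarily close to the best error of all one-step designs and all estimators. It does so with the same budget and in $O(Nn)$ expected time. We also determine the best error of multi-step designs with $o(N)$ bits of feedback, and show that two steps approach it.

The proof needs no formula for the error of a given design. We start from an arbitrary design and couple copies of it along a segment. The exact posterior marginals of this system approximately satisfy a density-evolution inequality. Their laws form a profile of finite width, which belief propagation can carry along a much longer segment. The main difficulty is uniformity, since an arbitrary design can have as many kinds of nodes as it has nodes. We use several known ideas: perturbation by side information (Montanari, 2008; Coja-Oghlan et al., 2018; Barbier and Panchenko, 2022), interpolation between coupled and uncoupled systems (Giurgiu et al., 2016), comparison of experiments (Le Cam, 1964), and Maurey's sampling argument (Pisier, 1981).

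Section 2 defines the designs and the algorithm. Section 3 states the theoretical results, and Section 4 discusses their limits. All proofs are in the Appendices.

\section{COUPLED SUBSAMPLING FOR STOCHASTIC BLOCK MODELS}

\subsection{Block Models and Subsampling Designs}

Write $[K]=\{1,\dots,K\}$. In the stochastic block model (SBM; Holland et al., 1983), the labels $z_1,\dots,z_N\in[K]$ are independent with law $\pi$. Given the labels, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\rho B_{z_iz_j}$.

The community of node $i$ is $g(z_i)$, where $g$ maps $[K]$ onto $[K_0]$ and $K_0\ge2$. For the ordinary SBM, $g$ is the identity. A general $g$ covers the degree-corrected model (DCSBM; Karrer and Newman, 2011) with finitely many degree parameters. There a label is a pair $(c,\vartheta)$, $g(c,\vartheta)=c$, and $B_{(c,\vartheta),(c',\vartheta')}=\vartheta\vartheta'B^0_{cc'}$. The misclustered rate of an estimate $\hat c\in[K_0]^N$ is
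\[
\mL=\min_{\sigma}\frac1N\sum_{i=1}^N\mathbb I\{\sigma(\hat c_i)\ne g(z_i)\},
\]
where $\sigma$ ranges over permutations of $[K_0]$.

\begin{definition}[\textbf{Subsampling procedure}]
A procedure has a random seed $U$ independent of $(z,A)$. It reads entries of $A$ sequentially, and each choice may depend on $U$ and on the earlier answers. Its design $E$ is the set of pairs read, and its output is a function of $(U,E,A_E)$. It has budget $b$ if $|E|\le bN/\rho$ always. It is one-step if $E$ is a function of $U$. Its feedback is the conditional entropy $H(E\mid U)$.
\end{definition}

Node sampling, uniform sampling of entries and sampling of subgraphs are one-step designs. Now suppose that $m=O(1/\rho)$ nodes are selected one at a time by any adaptive rule, and their columns are read. Snowball sampling is an example. The feedback is at most $m\log(eN/m)$, which is $o(N)$ when $N\rho\to\infty$.

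\subsection{Coupled Subsampling Clustering}

The algorithm is specified by a finite object that does not depend on $N$ or $\rho$.

\begin{definition}[\textbf{Template}]
A template $T$ consists of a finite set $V$ of classes, a symmetric nonnegative matrix $w=(w_{aa'})_{a,a'\in V}$, a depth $t\ge1$, and for each class the law of an integrable random vector $h_a\in[0,\infty)^K$. With $d_a=\sum_{a'}w_{aa'}$ and $|h|=\sum_lh_l$, its cost is
\[
\cost(T)=\frac1{|V|}\sum_{a\in V}\Big(\frac{d_a}2+\E|h_a|\Big).
\]
The template is blind if $h_a=|h_a|\pi$ almost surely for every $a$.
\end{definition}

A node of class $a$ is compared with about $w_{aa'}/\rho$ nodes of class $a'$. It is also compared with about $h_{al}/\rho$ nodes of label $l$ in a small labeled sample, which we call the core. Thus $h$ describes node subsampling, and $w$ describes comparisons among the unsampled nodes.

\medskip\noindent\textbf{Algorithm 1} (Coupled Subsampling Clustering).\\
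\textbf{Input}: $(\pi,B,\rho)$, a budget $b$, a template $T$ and a constant $\kappa$.
\begin{enumerate}
\item Draw a simple random sample $\mathcal S$ of $n=\lceil\kappa/\rho\rceil$ nodes and read all pairs inside it. Estimate their labels $\hat z_j$ by the sphere-comparison algorithm of Abbe and Sandon (2015). Name the clusters so that their proportions and edge densities, the latter divided by $\rho$, are closest to $(\pi,B)$.
\item Give each $i\notin\mathcal S$ an independent uniform class $a(i)$ and an independent vector $h_i$ distributed as $h_{a(i)}$. Independently read each pair $i,j\notin\mathcal S$ with probability $|V|w_{a(i)a(j)}/(N\rho)$. Independently read each pair $i\notin\mathcal S$, $j\in\mathcal S$ with probability $\min\{1,h_{il}/(\kappa\pi_l)\}$, where $l=\hat z_j$. If the budget would be exceeded, stop and return an arbitrary partition.
\item Let $\partial i$ and $\partial_{\mathcal S}i$ be the neighbors of $i$ found outside and inside $\mathcal S$. Start from $m^0_{j\to i}=\pi$ and iterate
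\[
m^{s+1}_{i\to j}(k)\propto\pi_k\,e^{-d_{a(i)}(B\pi)_k-(Bh_i)_k}\prod_{u\in\partial_{\mathcal S}i}B_{k\hat z_u}\prod_{u\in\partial i\setminus\{j\}}(Bm^s_{u\to i})_k.
\]
Define $m_i^t$ by the same formula with $s=t-1$ and no neighbor omitted.
\end{enumerate}
\textbf{Output}: the community of largest mass under $m_i^t$ for $i\notin\mathcal S$, and $g(\hat z_j)$ for $j\in\mathcal S$.
\medskip

For a blind template, the probabilities in Step 2 do not involve $\hat z$, so CSC is one-step. Otherwise it has two steps, and its feedback is at most $n\log K=o(N)$.

\subsection{Computational Complexity of the CSC Algorithm}

\begin{proposition}[\textbf{Computational complexity}]\label{p:time}
Under Assumptions (A1)--(A3) below, for fixed $b$ and $T$ and a sufficiently large fixed $\kappa$, CSC takes $O(N/\rho)=O(Nn)$ expected arithmetic operations and accesses to $A$.
\end{proposition}

Step 1 takes $O(n^2)=o(N/\rho)$ operations, by the result quoted in Appendix B.1. In Step 2, geometric skips generate the selected pairs in time proportional to $N$ plus their number. Each of the $t$ iterations in Step 3 is linear in $N$ plus the number of edges found. This proves Proposition \ref{p:time}.

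\section{THEORETICAL PROPERTIES OF THE CSC ALGORITHM}

\subsection{Basic Assumptions}

\begin{itemize}
\item[(A1)] (Block structure) $K$, $\pi$, $B$ and $g$ are fixed and known, and all $\pi_k>0$. The matrix $B\in(0,1)^{K\times K}$ is symmetric and has distinct rows.
\item[(A2)] (Network sparsity) $\rho=\rho_N$ is known, $\rho\to0$ and $N\rho\to\infty$.
\item[(A3)] (Identifiability) Every permutation of $[K]$ that preserves $(\pi,B)$ permutes the sets $g^{-1}(c)$.
\end{itemize}
Assumption (A1) allows $B$ to be singular or disassortative. Assumption (A2) makes the budget a vanishing fraction of all pairs. Assumption (A3) is automatic for the ordinary SBM. For the DCSBM, both (A3) and the distinctness of rows hold if no two rows of $B^0$ are proportional.

\subsection{Population Analysis of the CSC Algorithm}

Let $\Delta$ be the probability simplex on $[K]$, with vertices $\mathbf e_1,\dots,\mathbf e_K$. For $h\in[0,\infty)^K$, let $[h]=\sum_lh_l\delta_{\mathbf e_l}$. Given a finite measure $\nu$ on $\Delta$, draw $Z\sim\pi$ and observe a Poisson process on $\Delta$ with intensity $(B\mu)_Z\,\nu(d\mu)$. If its points are $\mu^1,\dots,\mu^m$, the posterior probability of $Z=k$ is proportional to
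\[
\pi_k\exp\Big\{-\int(B\mu)_k\,\nu(d\mu)\Big\}\prod_{q=1}^m(B\mu^q)_k.
\]
Let $\Gamma(\nu)$ be the law of this posterior. The density evolution of a template is
\begin{equation}\label{e:de}
x_a^0=\delta_\pi,\qquad x_a^{s+1}=\E\,\Gamma\Big(\sum_{a'}w_{aa'}x^s_{a'}+[h_a]\Big),
\end{equation}
where the expectation is over $h_a$. Put $\err(\mu)=1-\max_c\mu(g^{-1}(c))$. For a law $x$ on $\Delta$, put $\err(x)=\int\err(\mu)\,x(d\mu)$. Finally, let $\err(T)=|V|^{-1}\sum_a\err(x_a^t)$ and define
\begin{align*}
R_1(b)&=\inf\{\err(T):\ \cost(T)\le b,\ T\text{ blind}\},\\
R_2(b)&=\inf\{\err(T):\ \cost(T)\le b\}.
\end{align*}

\begin{proposition}[\textbf{Population error}]\label{p:pop}
Under (A1)--(A3), the functions $R_1$ and $R_2$ are convex and continuous on $(0,\infty)$. If $\cost(T)<b$, then CSC satisfies
\[
\limsup_{\kappa\to\infty}\limsup_{N\to\infty}\E\mL\le\err(T).
\]
\end{proposition}

The proof is in Appendix B.1. Recursion \eqref{e:de} starts from no information and describes only what a fixed number of local updates can achieve. We show next that it also describes the statistical limit.

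\subsection{Optimality of the CSC Algorithm}

\begin{theorem}[\textbf{One-step designs}]\label{t:one}
Assume (A1)--(A3) and fix $b>0$.
\begin{itemize}
\item[(i)] Every sequence of one-step procedures with budget $b$, whatever its running time, satisfies $\liminf_N\E\mL\ge R_1(b)$.
\item[(ii)] For every $\tau>0$, there are a blind template and a constant $\kappa$ for which CSC is one-step, has budget $b$, takes $O(N/\rho)$ expected time, and satisfies $\limsup_N\E\mL\le R_1(b)+\tau$.
\end{itemize}
In particular, the smallest expected misclustered rate of one-step procedures with budget $b$ converges to $R_1(b)$.
\end{theorem}

The proof is in Appendix B.2. We make three comments. First, the competing design is arbitrary: it may be deterministic, geometric or highly irregular. Second, the theorem applies to uniform sampling of entries in its conjectured hard phase. There CSC asymptotically matches or beats exhaustive search, up to $\tau$, by reading a different set of entries within the same budget. Third, a labeled core makes it easy to obtain some information about every node. The content of the theorem is that no accuracy has to be given up for speed.

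\begin{theorem}[\textbf{Multi-step designs}]\label{t:multi}
Assume (A1)--(A3) and fix $b>0$.
\begin{itemize}
\item[(i)] Every sequence of procedures with budget $b$ and feedback $o(N)$, whatever its running time and number of steps, satisfies $\liminf_N\E\mL\ge R_2(b)$.
\item[(ii)] For every $\tau>0$, there are a template and a constant $\kappa$ for which CSC has two steps, budget $b$ and feedback $o(N)$, takes $O(N/\rho)$ expected time, and satisfies $\limsup_N\E\mL\le R_2(b)+\tau$.
\end{itemize}
\end{theorem}

The proof is also in Appendix B.2. The definitions of $R_1$ and $R_2$ differ only in whether the label composition of the core comparisons can be chosen. This choice is therefore the only asymptotic benefit of $o(N)$ bits of feedback. In particular, no multi-step rule for selecting nodes and reading their columns improves on two-step CSC.

Lastly, we compare the optimum with the design of SSC. Let $R_0(b)=\err\{\Gamma(b[\pi])\}$, and let $\check R_0$ be the largest convex function below $R_0$ on $[0,\infty)$.

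\begin{proposition}[\textbf{Price of node subsampling}]\label{p:node}
Assume (A1)--(A3) and fix $b>0$. Every estimator based on the columns of a simple random sample of $\lfloor b/\rho\rfloor$ nodes satisfies $\liminf_N\E\mL\ge R_0(b)$. Moreover,
\[
\check R_0(2b)\le R_1(b)<R_0(b).
\]
\end{proposition}

The proof is in Appendix B.3. Simple random node subsampling is thus strictly suboptimal at every fixed budget. On the other hand, no one-step design does better than the convexified benchmark $\check R_0$ at twice the budget.

\section{CONCLUDING REMARKS}

For block models satisfying (A1)--(A3), we have identified the limiting optimal error of one-step and low-feedback designs with $bN/\rho$ entries. We have also shown that it can be approached in expected time linear in the budget.

The results have three limitations. First, the parameters are known, and the template depends on them. Second, the limits are variational rather than in closed form. The templates in the proof, and the constants in the running time, may be very large when $\tau$ is small. We make no claim about performance at moderate $N$ and report no numerical study. Third, we do not treat feedback of order $N$, as in procedures that decide separately for each node when to stop sampling it. Whether the optimum of such procedures can be attained efficiently remains open.

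\appendix
\section{TECHNICAL LEMMAS}

\subsection{Comparison of Signals}

Fix $\lambda_0>0$ so small that $\Lambda=(1-\lambda_0)I+\lambda_0\mathbf 1\mathbf 1^\top/K$ is invertible and $B'=\Lambda^{-1}B$ has entries in $(0,2)$. A \emph{hint} about a label $k$ is an independent draw from the $k$th row of $\Lambda$. Hints \emph{at rate} $\eps$ are a Poisson$(\eps)$ number of such draws. Define $\Gamma_\eps(\nu)$ like $\Gamma(\nu)$, but with hints at rate $\eps$ also observed.

A \emph{signal} is a random variable jointly distributed with $Z\sim\pi$. Its \emph{posterior law} is the law of the conditional distribution of $Z$ given the signal. Take two signals with posterior laws $x$ and $y$. The deficiency $\dfc(x,y)$ is the infimum, over randomized functions of the first signal, of the total variation distance between the laws of $(Z,\text{output})$ and $(Z,\text{second signal})$. The posterior is a sufficient statistic, so this quantity depends only on $x$ and $y$. We say that $x$ \emph{dominates} $y$ if $\dfc(x,y)=0$. The law $[\pi]$ dominates every posterior law, and every posterior law dominates $\delta_\pi$.

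We equip $\Delta$ with the total variation distance. We write $W$ for the associated Wasserstein distance and $\|\cdot\|_{BL}$ for the bounded Lipschitz norm of measures on $\Delta$.

\begin{lemma}\label{l:def}
\begin{itemize}
\item[(a)] The deficiency is jointly convex and satisfies the triangle inequality. Also, $\err(x)\le\err(y)+\dfc(x,y)$ and $\dfc(x,y)\le W(x,y)$.
\item[(b)] For finite measures $\nu\ge\nu'$, posterior laws $x_j,y_j$, and $c_j,\eps\ge0$,
\[
\dfc\Big\{\Gamma_\eps\Big(\nu+\sum_jc_jx_j\Big),\Gamma_\eps\Big(\nu'+\sum_jc_jy_j\Big)\Big\}\le2\sum_jc_j\dfc(x_j,y_j).
\]
\item[(c)] The map $(\eps,\nu)\mapsto\Gamma_\eps(\nu)$ is uniformly continuous, from $\|\cdot\|_{BL}$ to $W$, on $[0,1]\times\{\nu:\nu(\Delta)\le D\}$.
\item[(d)] There is $C_0\ge1$ such that $\E\,\Gamma(\nu+C_0P_\eps[\pi])$ dominates $\Gamma_\eps(\nu)$ for all $\nu$ and $\eps$, where $P_\eps\sim\mathrm{Poisson}(\eps)$.
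\end{itemize}
\end{lemma}

\begin{proof}
(a) For convexity, include the mixture index in the signal. For the triangle inequality and the error bound, compose randomized functions. For the last bound, couple $\mu\sim x$ with $\mu'\sim y$ and draw $Z$ from $\mu$. Drawing $Z$ from $\mu'$ instead changes the law of $(Z,\mu')$ by at most the mean distance between $\mu$ and $\mu'$.

(b) Observe a separate Poisson process for each summand. This does not change the posterior. Thin the process for $\nu$ to obtain the one for $\nu'$. Given $Z=k$, the $j$th process has intensity $c_j\sum_lB_{kl}\,\mu(l)x_j(d\mu)$. Apply to each of its points a nearly optimal randomized function for $\dfc(x_j,y_j)$. The new intensity is within $L^1$ distance $2c_j\dfc(x_j,y_j)$ of the intensity for $y_j$, up to an arbitrarily small error. The total variation distance between Poisson processes is at most the $L^1$ distance between their intensities.

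(c) For continuous $f$, expand $\int f\,d\Gamma_\eps(\nu)$ according to the numbers of points and hints. Each term integrates against $\nu^{\otimes m}$ a function that is jointly continuous in the points, in $\eps$ and in $\int\mu\,\nu(d\mu)$. The series converges uniformly, and the domain is compact.

(d) Consider independent Poisson counts with means $C_0\pi_lB_{Zl}$, $l\in[K]$. Since $B$ has distinct rows, they admit a classifier whose confusion matrix $G$ tends to $I$ as $C_0\to\infty$. For large $C_0$, the matrix $G^{-1}\Lambda$ is stochastic. Each of the $P_\eps$ independent groups of counts can then be converted into an exact hint.
\end{proof}

By (a), (b) and induction, $x_a^{s+1}$ dominates $x_a^s$ in \eqref{e:de}.

\subsection{Posterior Marginals and Mutual Information}

Fix $\eps_0\in(0,1/2]$. An \emph{experiment} consists of a label vector $z\in[K]^M$, with an arbitrary law, and an observation $O$. The observation comprises base data that do not depend on $\eps$, together with independent hints at rate $\eps$ at every node. Let $\mu_i$ be the conditional law of $z_i$ given $O$, and let $y_i$ be the law of $\mu_i$. Expectations and information quantities are taken at fixed $\eps$. The symbol $\Av$ averages over $\eps\in[\eps_0,2\eps_0]$ and over the node index, if there is one. We call $\Av\err(y_i)$ the \emph{Bayes error} of the experiment.

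Let $s_i(\delta)$ be the information about $z_i$, conditional on $O$, in extra hints at rate $\delta$ at all nodes. It is the decrease of $H(z_i\mid O)$ when $\eps$ is raised to $\eps+\delta$. This entropy is monotone in $\eps$ and lies in $[0,\log K]$. Integration over $\eps$ therefore gives
\begin{equation}\label{e:stab}
\Av s_i(\delta)\le\delta\log K/\eps_0.
\end{equation}

For $p\in\Lambda(0,1)^K$, a \emph{$p$-test} at node $i$ is an independent Bernoulli$(p_{z_i})$ variable. It can be generated from a hint. When the label has law $\mu$, the information in a $p$-test is
\[
f_p(\mu)=\mathsf h(p^\top\mu)-\sum_k\mu(k)\mathsf h(p_k),
\]
where $\mathsf h$ is the binary entropy function.

The functions $f_p$ and the affine functions span a dense subspace of $C(\Delta)$. To see this, differentiate $f_p$ with respect to $p$ at the interior point $\mathbf 1/3$. A derivative of order $m\ge2$ equals $\mathsf h^{(m)}(1/3)$ times the corresponding monomial in $\mu$, plus an affine function. The factor $\mathsf h^{(m)}(1/3)=-(m-2)!\{(-1)^m3^{m-1}+(3/2)^{m-1}\}$ is nonzero. Hence the closed span contains all polynomials.

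For $c\in[0,1]^M$ and $\alpha\in(0,1]$, let $S_c$ consist of $p$-tests at rate $\alpha c_i$ at each node $i$. Put $\Phi_c(o)=I(z;S_c\mid O=o)$. Then
\begin{equation}\label{e:sand}
0\le\sum_ic_if_p(\mu_i)-\frac{\Phi_c(O)}{\alpha}\le\Xi(O),\qquad \E\,\Xi(O)=\sum_is_i(\alpha).
\end{equation}
Here $\Xi(o)$ is the sum over $i$ of the information about $z_i$ in extra hints at rate $\alpha$ at all nodes, given $O=o$. It does not depend on $c$.

To prove \eqref{e:sand}, condition throughout on $O=o$, and let $J_i$ be a fresh test at $i$. The derivative of $I(z;S_{uc})$ in $u\in[0,1]$ is $\alpha\sum_ic_iI(z_i;J_i\mid S_{uc})$. Moreover,
\[
0\le f_p(\mu_i)-I(z_i;J_i\mid S_{uc})=I(J_i;S_{uc})\le I(z_i;S_{uc}).
\]
Since $S_{uc}$ can be generated from hints at rate $\alpha$, integration in $u$ gives \eqref{e:sand}.

\begin{lemma}[\textbf{Comparison of Bayes errors}]\label{l:comp}
For each $\tau>0$, there are $\alpha\in(0,1]$, $\eta>0$ and finitely many vectors $p$, depending only on $\tau$, $\eps_0$ and the model, with the following property. Suppose that two experiments, possibly of different sizes, agree within $\eta$ in their mean label frequencies and in $M^{-1}\Av I(z;S_{\mathbf 1}\mid O)$ for each of these $p$. Then their Bayes errors agree within $\tau$.
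\end{lemma}

\begin{proof}
Approximate $\err$ uniformly within $\tau/4$ by an affine function plus a finite linear combination of the $f_p$. The average of the affine part is determined by the mean label frequencies. By \eqref{e:stab} and \eqref{e:sand}, $\Av\E f_p(\mu_i)$ is within $\alpha\log K/\eps_0$ of $(\alpha M)^{-1}\Av I(z;S_{\mathbf 1}\mid O)$. Choose $\alpha$ small and then $\eta$ small.
\end{proof}

\subsection{Poisson Systems}

Fix $D>0$. A \emph{system} on $M$ nodes consists of a symmetric matrix $w$ with zero diagonal and entries in $[0,\rho]$, and vectors $h_i\in[0,\infty)^K$. We require $d_i+|h_i|\le D$, where $d_i=\sum_jw_{ij}$. Its cost is $M^{-1}\sum_i(d_i/2+|h_i|)$.

A system defines an experiment. The labels are independent with law $\pi$. The base data are independent Poisson counts, with means $w_{ij}B_{z_iz_j}$ for $i<j$ and means $h_{il}B_{z_il}$ for $l\in[K]$. In Lemmas \ref{l:conc} and \ref{l:rigid}, the data may also include tests with a fixed finite list of vectors $p$, at rates at most one.

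Below, $o(1)$ refers to $M\to\infty$ and $\rho\to0$ with all other constants fixed. \emph{Every such bound is uniform over systems.} The letter $C$ denotes constants with the same uniformity.

\begin{lemma}[\textbf{Concentration}]\label{l:conc}
For each $\eps\le1$, the information density $F=\log\{P(z\mid O)/P(z)\}$ satisfies
\[
\E e^{\lambda(F-\E F)}\le e^{C\lambda^2M},\qquad|\lambda|\le1.
\]
The same holds for the Bernoulli data of a fixed design in which some nodes have known labels, and each of the other $M$ nodes lies in at most $D/\rho$ pairs.
\end{lemma}

\begin{proof}
Record hints and tests by the number of occurrences of each outcome. Up to terms free of $\sigma\in[K]^M$, the log-likelihood is
\[
\ell(\sigma)=\sum_q\{X_qu_q(\sigma)-v_q(\sigma)\}.
\]
The $X_q$ are Poisson or Bernoulli counts that are independent given $z$. Each term involves at most two labels, and $|u_q|\le C$. The sum of $\E(X_q\mid z)+\|v_q\|_\infty$ over terms involving a given node is at most $C$. We have
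\begin{equation}\label{e:F}
F=-\log\sum_\sigma\pi^{\otimes M}(\sigma)e^{\ell(\sigma)-\ell(z)}.
\end{equation}

Changing one count by one changes $F$ by at most $C$. Given $z$, reveal the counts successively. By symmetrization with an independent copy $X_q'$, the $q$th martingale difference has conditional moment generating function at most
\[
\E\cosh\{C\lambda(X_q-X_q')\}\le1+C'\lambda^2\E(X_q\mid z),\qquad|\lambda|\le1.
\]
Multiplying these bounds controls $F-\E(F\mid z)$.

Next, delete from \eqref{e:F} all terms involving node $i$. This changes $\E(F\mid z)$ by at most $C$ and leaves a quantity that does not depend on $z_i$. Thus $\E(F\mid z)$ has bounded differences, and the Azuma--Hoeffding bound completes the proof.
\end{proof}

The next lemma shows that local empirical distributions of the posterior marginals are nearly deterministic, whatever the geometry of the design.

\begin{lemma}[\textbf{Local law of large numbers}]\label{l:rigid}
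Let $w'$ be any symmetric matrix with entries in $[0,\rho]$ and row sums at most $D$. Put $\nu_i=\sum_jw'_{ij}\delta_{\mu_j}$ and $\bar\nu_i=\sum_jw'_{ij}y_j$. Then, uniformly in $w'$,
\[
\Av\E\|\nu_i-\bar\nu_i\|_{BL}=o(1).
\]
\end{lemma}

\begin{proof}
The bounded Lipschitz unit ball is compact in $C(\Delta)$. By the density statement in Appendix A.2, it suffices to prove $\Av\E|(w'\xi)_i|=o(1)$ for $\xi_j=f(\mu_j)-\E f(\mu_j)$, where $f$ is affine or $f=f_p$.

If $f$ is affine, then $(w'\xi)_i$ is the conditional expectation, given $O$, of a centered sum of independent variables. That sum has variance at most $C\rho D$, which settles this case.

Let $f=f_p$, and write $\|w'\xi\|_1=\max_{s\in\{\pm1\}^M}\langle w's,\xi\rangle$. Fix $s$ and put $m=\lceil M\sqrt\rho\rceil$. Average $m$ independent copies of the vector $Ms_Iw'_{\cdot I}$, with $I$ uniform on $[M]$. The average has mean $w's$ and mean squared Euclidean error at most $M^2\rho D/m$. Some realization is therefore within $\ell^1$ distance $M\sqrt D\rho^{1/4}$ of $w's$.

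As $s$ varies, there are at most $\binom{2M+m-1}{m}=e^{o(M)}$ possible realizations. Clip their coordinates to $[-D,D]$, divide by $D$, and separate positive and negative parts. This gives a deterministic set $\mathcal C\subset[0,1]^M$ of size $e^{o(M)}$ such that
\[
\|w'\xi\|_1\le2D\max_{c\in\mathcal C}|\langle c,\xi\rangle|+o(M).
\]

Fix $\alpha\in(0,1]$. By \eqref{e:sand},
\[
|\langle c,\xi\rangle|\le\alpha^{-1}|\Phi_c-\E\Phi_c|+\Xi+\E\,\Xi.
\]
The variable $\Phi_c$ is the conditional expectation, given $O$, of the difference between the information densities for $(O,S_c)$ and for $O$. Lemma \ref{l:conc} and the Cauchy--Schwarz and Jensen inequalities give $\E e^{\lambda(\Phi_c-\E\Phi_c)}\le e^{C\lambda^2M}$ for $|\lambda|\le1/2$. Hence
\[
\E\max_{c\in\mathcal C}|\Phi_c-\E\Phi_c|\le\inf_{0<\lambda\le1/2}\{\lambda^{-1}\log(2|\mathcal C|)+C\lambda M\}=o(M).
\]
By \eqref{e:stab}, $\Av\E|(w'\xi)_i|\le4D\alpha\log K/\eps_0+o(1)$. Since $\alpha$ is arbitrary, the lemma follows.
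\end{proof}

\begin{lemma}[\textbf{Density-evolution inequality}]\label{l:sub}
In every system without tests,
\[
\Av\dfc\Big\{\Gamma_\eps\Big(\sum_jw_{ij}y_j+[h_i]\Big),\,y_i\Big\}=o(1).
\]
\end{lemma}

\begin{proof}
Fix $i$. Add a new node $i'$ with an independent label, weights $w_{i'j}=w_{ij}$, vector $h_i$, and its own hints. Since $w_{ii}=0$, the nodes $i$ and $i'$ are exchangeable in the enlarged experiment. Their common posterior law $y_i^+$ dominates $y_i$.

Generate the counts between $i'$ and the old nodes as follows. At each $j$, draw extra hints at rate $2w_{ij}$. Retain a hint of value $Y$ with probability $B'_{Y,z_{i'}}/2$, and report only the number retained at each node. Since $B=\Lambda B'$, these counts have the required law.

Let $\Pi$ be the list of locations $j_q$ of the extra hints $Y_q$. Form a second experiment in which the $Y_q$ are independent given $(O,\Pi)$, with unchanged conditional marginals. The Kullback--Leibler divergence between the two laws of $(O,\Pi,(Y_q)_q)$ is at most
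\[
\E\sum_qI\big(z_{j_q};(Y_{q'})_{q'\ne q}\mid O,\Pi\big)\le2\sum_jw_{ij}s_j(2\rho).
\]
Here the information on the left is evaluated at the realized $\Pi$. The first bound uses the chain rule and data processing. The second uses the Mecke formula for the Poisson process $\Pi$, whose rates are at most $2\rho$. By \eqref{e:stab} and Pinsker's inequality, the average total variation distance between the two experiments is $o(1)$.

In the second experiment, given $O$ and $z_{i'}=k$, the counts are independent Poisson variables with means $w_{ij}(B\mu_j)_k$. Also, $O$ is independent of $z_{i'}$. The posterior law of $z_{i'}$ is therefore $\E\,\Gamma_\eps(\nu_i+[h_i])$, where $\nu_i=\sum_jw_{ij}\delta_{\mu_j}$. Its deficiency with respect to $y_i^+$ is $o(1)$ on average. By Lemmas \ref{l:rigid} and \ref{l:def}(c), its average Wasserstein distance from $\Gamma_\eps(\bar\nu_i+[h_i])$ is $o(1)$. Lemma \ref{l:def}(a) completes the proof.
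\end{proof}

For an integer $r\ge1$, let $\varphi(u)=\mathbb I(|u|\le r)/(2r+1)$. Given a system $(w,h)$ and $L>2r$, its \emph{segment system} has nodes $(i,u)\in[M]\times[L]$, weights $w_{ij}\varphi(u-v)$, and vectors $h_i$.

\begin{lemma}[\textbf{Coupling preserves information}]\label{l:couple}
Add to both experiments $p$-tests at a fixed rate $\alpha\in[0,1]$. The values of $\Av I(z;O)$ per node in the system and in its segment system differ by at most $rD/L+o(1)$.
\end{lemma}

\begin{proof}
We first record a derivative formula. Raising a weight $w_{ij}$ by $\delta$ amounts to observing an extra Poisson count with mean $\delta\beta$, where $\beta=B_{z_iz_j}$. Expanding its conditional information in $\delta$ gives
\begin{equation}\label{e:der}
\frac{\partial I(z;O)}{\partial w_{ij}}=\E\{\beta\log\beta-\langle\beta\rangle\log\langle\beta\rangle\}\in[0,1],\qquad\langle\beta\rangle=\E(\beta\mid O).
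\end{equation}
The same formula holds for $h_{il}$, with $\beta=B_{z_il}$.

Put the $L$ positions on a cycle. Let $w^0$ describe $L$ disjoint copies of the system, and let $w^1$ have entries $w_{ij}\varphi(u-v)$ with cyclic differences. Consider the system with weights $(1-\theta)w^0+\theta w^1$, $\theta\in[0,1]$. We evaluate the sum of \eqref{e:der} against $w'=w^0$ and against $w'=w^1$. For this calculation, $q$ and $q'$ denote nodes of the cyclic system, and $\beta=B_{z_qz_{q'}}$.

If $Y_{q'}$ is a fresh hint at $q'$, then $\langle\beta\rangle=\E(B'_{Y_{q'},z_q}\mid O)$. Pinsker's inequality gives
\[
\E|\langle\beta\rangle-\mu_q^\top B\mu_{q'}|\le\{2I(z_q;Y_{q'}\mid O)\}^{1/2}.
\]
For fixed $q$, draw extra hints at the rates $w'_{qq'}$. With probability at least $e^{-D}w'_{qq'}$, there is exactly one hint and it is at $q'$. Thus
\[
\sum_{q'}w'_{qq'}I(z_q;Y_{q'}\mid O)\le e^Ds_q(\rho).
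\]
By \eqref{e:stab} and the Cauchy--Schwarz inequality, we may replace $\langle\beta\rangle\log\langle\beta\rangle$ by $\psi(\mu_q,\mu_{q'})$, where $\psi(\mu,\mu')=(\mu^\top B\mu')\log(\mu^\top B\mu')$. The total error, averaged over $\eps$, is $o(ML)$.

The function $\psi$ is Lipschitz. Lemma \ref{l:rigid} therefore gives, with another averaged error $o(ML)$,
\[
\sum_{q,q'}w'_{qq'}\E\psi(\mu_q,\mu_{q'})=\sum_q\E\int\psi(\mu_q,\cdot)\,d\nu_q\approx\sum_{q,q'}w'_{qq'}\iint\psi\,dy_q\,dy_{q'}.
\]
By rotation symmetry, $y_{(i,u)}$ does not depend on $u$. Since $\varphi$ sums to one, the last expression is the same for $w^0$ and $w^1$. The terms $\E\beta\log\beta$ also contribute equally. Hence the derivative of $\Av I(z;O)$ in $\theta$ is $o(ML)$, uniformly in $\theta$.

Finally, cutting the cycle into a segment removes total weight at most $rMD$. By \eqref{e:der}, this changes the information by at most $rMD$.
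\end{proof}

\begin{lemma}[\textbf{From a system to a template}]\label{l:slide}
Fix $\tau>0$. For every system with cost $b'$ and Bayes error $e$, there is a template $T$ with
\[
\cost(T)\le b'+2C_0\eps_0+2\tau,\qquad\err(T)\le e+\tau+o(1).
\]
It is blind if $h_i=|h_i|\pi$ for every $i$.
\end{lemma}

\begin{proof}
Choose $r$ with $D/(2r+1)\le\tau$. By the chain rule, $I(z;S_{\mathbf 1}\mid O)$ is a difference of two quantities covered by Lemma \ref{l:couple}. Lemma \ref{l:comp} therefore provides a constant $L$ for which the segment system has Bayes error at most $e+\tau$, once $M$ is large and $\rho$ is small. Choose a multiple $L'$ of $L$ with $DL/L'\le\tau$. The constants $r$, $L$ and $L'$ do not depend on the system.

Let $y_{i,u}$ be the posterior laws in the segment system, and put
\[
\gamma(i,u)=\dfc\Big\{\Gamma_\eps\Big(\sum_j\sum_{v\in[L]}w_{ij}\varphi(u-v)y_{j,v}+[h_i]\Big),\,y_{i,u}\Big\}.
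\]
A bar will denote the average over $[M]\times[L]$. By Lemma \ref{l:sub}, we can fix $\eps\in[\eps_0,2\eps_0]$ such that
\begin{equation}\label{e:choice}
\overline{\err(y)}+(1+2D)^{L'}\bar\gamma\le e+\tau+o(1).
\end{equation}

The template has classes $[M]\times[L']$, weights $w_{ij}\varphi(u-v)$, depth $L'$, and core vectors
\[
h_{(i,u)}=h_i+\Big\{\frac{d_i}{2r+1}+d_i\,\mathbb I(u\le L)+C_0P_\eps\Big\}\pi.
\]
The cost bound and the claim about blindness follow directly. By Lemma \ref{l:def}(d), the last term in braces supplies hints at rate $\eps$.

We show that density evolution carries the profile $y$ forward by one position per iteration. For $u\in[L]$ and $0\le s\le L'-L$, define
\[
\delta_s(i,u)=\dfc(x^{s+1}_{i,u+s},\,y_{i,u}).
\]
At $s=0$, the extra term $d_i[\pi]$ can replace all contributions of the neighbors, by Lemma \ref{l:def}(b). Hence $\delta_0\le\gamma$.

Let $s\ge1$. In the update for $x^{s+1}_{i,u+s}$, the law $x^s_{j,v+s-1}$ has weight $w_{ij}\varphi(u-v+1)$. This is at least $w_{ij}\varphi(u-v)$ unless $v=u-r$. The exceptional terms have total weight at most $d_i/(2r+1)$, and the same amount of $[\pi]$ is available to replace them. Lemma \ref{l:def} now yields
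\[
\delta_s(i,u)\le\gamma(i,u)+2\sum_j\sum_{v\in[L]}w_{ij}\varphi(u-v)\,\delta_{s-1}(j,v).
\]
The weights are symmetric, so $\bar\delta_s\le\bar\gamma+2D\bar\delta_{s-1}$. It follows that $\bar\delta_s\le(1+2D)^s\bar\gamma$.

Later iterates dominate earlier ones. Therefore
\[
\err(x^{L'}_{i,u+s})\le\err(y_{i,u})+\delta_s(i,u).
\]
Average over $i$, over $u\in[L]$, and over $s\in\{0,L,2L,\dots,L'-L\}$. Each class appears exactly once, so \eqref{e:choice} gives the error bound.
\end{proof}

\section{PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Proposition \ref{p:pop}}

Given templates with class sets $V$ and $V'$, take the disjoint union of $|V'|$ copies of the first and $|V|$ copies of the second, with the larger depth. Its cost is the mean of the two costs, and its error is at most the mean of the two errors. Thus $R_1$ and $R_2$ are bounded and midpoint convex. They are therefore convex and continuous on $(0,\infty)$.

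For the core we use Abbe and Sandon (2015, Corollary 2). Consider an SBM on $n$ nodes with independent labels of law $\pi$ and connectivity $\kappa B/n$, where $B$ has distinct rows and $\kappa$ is a sufficiently large constant. Their result states that sphere-comparison mislabels a fraction at most $\delta=O(e^{-c\kappa})$, up to a permutation, with probability tending to one. Here $c>0$ is a constant, and the running time is $O(n^{1+O(1/\log\kappa)})$. In Step 1 we apply it after retaining each core edge with probability $\kappa/(n\rho)$, which gives exactly this model.

By the Cauchy--Schwarz inequality for the degrees, the mislabeled nodes meet $O(\sqrt\delta\,\kappa n)$ edges with probability tending to one. The empirical proportions and rescaled densities are then within $O(\sqrt\delta)+o(1)$ of a permutation of $(\pi,B)$. For large $\kappa$, Step 1 consequently names the clusters correctly up to a permutation preserving $(\pi,B)$. Condition on the labels and data of the core, and apply this permutation to all true labels. By (A3), neither the law of the remaining data nor the loss changes.

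By the law of large numbers, the number of selected pairs is at most
\[
\{(1+O(\delta))\cost(T)+o_P(1)\}N/\rho.
\]
For large $\kappa$, the algorithm therefore stops early with probability $o(1)$.

Consider a node of class $a$ and label $k$ outside the core. Its numbers of observed noncore neighbors of class $a'$ and label $l$ are asymptotically independent Poisson variables with means $w_{aa'}\pi_lB_{kl}$. Its numbers of observed core neighbors with estimated label $l$ are asymptotically independent Poisson variables with means $\min\{h_l,\kappa\pi_l\}\{B_{kl}+O(\delta)\}$.

Explore the observed graph outside the core to the fixed depth $t$. The expected number of nodes reached is bounded, and a cycle occurs with probability $o(1)$. As $N\to\infty$ and then $\kappa\to\infty$, the explored neighborhood converges in total variation to the corresponding Poisson tree, with core means $h_lB_{kl}$. On that tree, Step 3 is Bayes' rule. By induction, its output at a root of class $a$ has law $x_a^t$. The core contains $o(N)$ nodes, so the error bound follows. \qed

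\subsection{Proof of Theorems \ref{t:one} and \ref{t:multi}}

For part (ii) of either theorem, continuity of $R_j$ provides a template of the required kind with cost strictly below $b$ and error at most $R_j(b)+\tau/2$. Apply Propositions \ref{p:time} and \ref{p:pop}.

For part (i), consider procedures with budget $b$ and feedback $o(N)$. Fix $\tau\in(0,1/2)$, and set $D=2b/\tau$ and $\eps_0=\tau/C_0$.

\emph{Step 1: Conditioning on the design.} Call a node heavy if it lies in more than $D/\rho$ pairs of $E$, and light otherwise. The number $M$ of light nodes is at least $(1-\tau)N$. For a fixed design $G$, let $\zeta_G$ consist of the labels of its heavy nodes and all entries of $A$ between them.

Condition on $\omega=(U,E,\zeta_E)$. Let $Q_\omega$ be the conditional law of the light labels and of the entries in $E$ that have a light endpoint. Let $P_\omega$ be their law when the same design is fixed in advance and the same heavy data are given. Under $P_\omega$, the light labels are independent with law $\pi$.

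At $\omega=(u,G,\zeta)$, the law $Q_\omega$ arises by conditioning further on $E=G$. Hence
\[
\KL(Q_\omega\|P_\omega)\le-\log P(E=G\mid\zeta_G=\zeta,U=u).
\]
For fixed $u$, the mean of the right side equals
\[
H(E\mid U=u)-\sum_GP(E=G\mid U=u)\,\KL\big(\mathrm{law}(\zeta_G\mid E=G,U=u)\,\big\|\,\mathrm{law}(\zeta_G)\big).
\]
Thus $\E\KL(Q_\omega\|P_\omega)\le H(E\mid U)=o(N)$. By Markov's inequality, $\KL(Q_\omega\|P_\omega)=o(N)$ uniformly outside an event of probability $o(1)$. Fix $\omega$ outside this event, and add hints at the light nodes under both laws.

\emph{Step 2: Removing the permutation.} Let $\mL_\omega=\E(\mL\mid\omega)$. A hint $Y$ at node $i$ satisfies $\E\{(\Lambda^{-1})_{Yk}\mid z\}=\mathbb I(z_i=k)$. For each permutation of the procedure's output, the hints thus give an unbiased estimate of the number of correctly classified light nodes, with variance $O(M/\eps_0)$. Choose the permutation with the largest estimate. This shows that the Bayes error under $Q_\omega$ is at most $\mL_\omega/(1-\tau)+o(1)$.

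\emph{Step 3: Removing the feedback.} Write $Q$ and $P$ for the two laws, extended by the same tests $S=S_{\mathbf 1}$. Hints and tests do not change their divergence. Let
\[
\xi=\log\frac{P(S\mid z)}{P(S\mid O)},
\]
which is the difference of two information densities under $P$. Then $I_P(z;S\mid O)=\E_P\xi$, and
\[
I_Q(z;S\mid O)=\E_Q\xi-\E_Q\log\frac{Q(S\mid O)}{P(S\mid O)}.
\]
The last expectation lies between $0$ and $\KL(Q\|P)$. The variational inequality for relative entropy and Lemma \ref{l:conc} give
\[
|\E_Q\xi-\E_P\xi|\le\inf_{0<\lambda\le1/2}\{\lambda^{-1}\KL(Q\|P)+C\lambda M\}=o(M).
\]
The divergences of the individual light labels from $\pi$ sum to at most $\KL(Q\|P)$. By Pinsker's inequality, the mean label frequencies under $Q$ are $\pi+o(1)$. Lemma \ref{l:comp} now shows that the Bayes errors under $Q_\omega$ and $P_\omega$ differ by $o(1)$.

\emph{Step 4: Passing to a Poisson system.} For light nodes $i$ and $j$, put
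\[
w_{ij}=\rho\,\mathbb I(ij\in E),\qquad h_{il}=\rho\,|\{j'\text{ heavy}:ij'\in E,\ z_{j'}=l\}|.
\]
This is a system of cost at most $b/(1-\tau)$.

Couple each Bernoulli entry under $P_\omega$ with a Poisson count of the same mean, so that their mean absolute difference is at most $\rho^2$. Summing over heavy neighbors of a given label produces the counts associated with $h$. In the notation of Lemma \ref{l:conc}, the functions $u_q$ and $v_q$ for a single pair differ between the two models by $O(\rho)$ and $O(\rho^2)$. The expected supremum over $\sigma$ of the difference between the log-likelihoods is therefore $O(\rho^2|E|)=o(N)$.

By \eqref{e:F}, the mutual informations differ by $o(N)$, with or without tests. Lemma \ref{l:comp} and Steps 2--3 show that the system has Bayes error at most $\mL_\omega/(1-\tau)+o(1)$.

If the procedure is one-step, the heavy labels are independent with law $\pi$ given $U$. In that case $\E|h_{il}-|h_i|\pi_l|\le\sqrt{\rho D}$. Outside a further event of probability $o(1)$, replacing each $h_i$ by $|h_i|\pi$ changes the rates by $o(N)$ in total. It preserves the cost. By \eqref{e:der} and Lemma \ref{l:comp}, it changes the Bayes error by $o(1)$.

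\emph{Step 5: Conclusion.} Apply Lemma \ref{l:slide}. The resulting template depends on $N$ and $\omega$, but it is a finite template, so it is admissible in the definition of $R_j$. Therefore
\[
R_j\Big(\frac b{1-\tau}+4\tau\Big)\le\frac{\mL_\omega}{1-\tau}+\tau+o(1),
\]
with $j=2$ in general and $j=1$ for one-step procedures. The remainder is uniform over the retained values of $\omega$. Average over $\omega$, let $N\to\infty$, and then let $\tau\to0$. Continuity of $R_j$ proves part (i) of both theorems. \qed

\subsection{Proof of Proposition \ref{p:node}}

Reveal the labels of the sampled nodes. The other labels are then conditionally independent given the data. The sufficient counts of each unsampled node converge to independent Poisson variables with means $b\pi_lB_{z_il}$. For each permutation of the output, the fraction of errors concentrates around its conditional mean, which is at least $R_0(b)-o_P(1)$. This proves the first claim.

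For a blind template, Lemma \ref{l:def}(b) gives $\err(x_a^t)\ge\E R_0(d_a+|h_a|)$. The average of $d_a+\E|h_a|$ is at most $2\cost(T)$. The function $\check R_0$ is convex and bounded, and hence nonincreasing. Jensen's inequality gives $R_1(b)\ge\check R_0(2b)$.

For the strict inequality, take classes $0,1,\dots,m$ and depth $3$. Set $w_{0a}=w_{a0}=b/2$ and $h_a=b\pi/2$ for $a\ge1$, with all other rates zero. The cost is $mb/(m+1)$. For $a\ge1$, the law $x_a^1$ dominates $x^*=\Gamma(b[\pi]/2)$.

The atoms of $x^*$ are proportional to the vectors with coordinates $\pi_ke^{-b(B\pi)_k/2}\prod_lB_{kl}^{n_l}$, where the $n_l$ are nonnegative integers. These vectors span $\mathbb R^K$, because distinct rows of $B$ define linearly independent exponential functions of $(n_1,\dots,n_K)$. The $K$ intensities $(B\mu)_kx^*(d\mu)$ are therefore distinct.

The law $x_0^2$ dominates $\Gamma(mbx^*/2)$. The latter corresponds to $m$ conditionally independent copies of a signal with $K$ distinct conditional laws. Chernoff's bound gives $\dfc(x_0^2,[\pi])\le Ce^{-cm}$ for some $c>0$. By Lemma \ref{l:def}, $\err(x_0^3)\le Ce^{-cm}$, and $\err(x_a^3)\le R_0(b)+Cbe^{-cm}$ for $a\ge1$. Thus
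\[
R_1(b)\le\frac m{m+1}R_0(b)+C(1+b)e^{-cm}.
\]
Since $R_0(b)>0$, the right side is below $R_0(b)$ for large $m$. \qed

\section*{REFERENCES}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E. and Sandon, C. (2015), ``Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms,'' arXiv:1503.00609.
\item Abbe, E. and Sandon, C. (2018), ``Proof of the achievability conjectures for the general stochastic block model,'' \emph{Communications on Pure and Applied Mathematics}, 71.
\item Banks, J., Moore, C., Neeman, J., and Netrapalli, P. (2016), ``Information-theoretic thresholds for community detection in sparse networks,'' \emph{COLT}.
\item Barbier, J., Dia, M., Macris, N., Krzakala, F., Lesieur, T., and Zdeborov\'a, L. (2016), ``Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula,'' \emph{NeurIPS}.
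\item Barbier, J. and Panchenko, D. (2022), ``Strong replica symmetry in high-dimensional optimal Bayesian inference,'' \emph{Communications in Mathematical Physics}, 393.
\item Basu, S., Mukherjee, M., Oettershagen, L., and Thejaswi, S. (2026), ``Query-limited community recovery in stochastic block models,'' arXiv:2606.02055.
\item Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., and Loick, P. (2020), ``Optimal group testing,'' \emph{COLT}.
\item Coja-Oghlan, A., Krzakala, F., Perkins, W., and Zdeborov\'a, L. (2018), ``Information-theoretic thresholds from the cavity method,'' \emph{Advances in Mathematics}, 333.
\item Decelle, A., Krzakala, F., Moore, C., and Zdeborov\'a, L. (2011), ``Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications,'' \emph{Physical Review E}, 84.
\item Deng, J., Huang, D., Ding, Y., Zhu, Y., Jing, B., and Zhang, B. (2021), ``Subsampling spectral clustering for stochastic block models in large-scale networks,'' arXiv:2110.13613.
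\item Dominguez, T. and Mourrat, J.-C. (2024), ``Critical point representation of the mutual information in the sparse stochastic block model,'' arXiv:2406.15233.
\item Donoho, D., Javanmard, A., and Montanari, A. (2013), ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Transactions on Information Theory}, 59.
\item Giurgiu, A., Macris, N., and Urbanke, R. (2016), ``Spatial coupling as a proof technique and three applications,'' \emph{IEEE Transactions on Information Theory}, 62.
\item Holland, P., Laskey, K., and Leinhardt, S. (1983), ``Stochastic blockmodels: first steps,'' \emph{Social Networks}, 5.
\item Karrer, B. and Newman, M. (2011), ``Stochastic blockmodels and community structure in networks,'' \emph{Physical Review E}, 83.
\item Kudekar, S., Richardson, T., and Urbanke, R. (2011), ``Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Transactions on Information Theory}, 57.
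\item Le Cam, L. (1964), ``Sufficiency and approximate sufficiency,'' \emph{Annals of Mathematical Statistics}, 35.
\item Montanari, A. (2008), ``Estimating random variables from random sparse observations,'' \emph{European Transactions on Telecommunications}, 19.
\item Mu, C., Park, Y., and Priebe, C. (2022), ``Dynamic network sampling for community detection,'' arXiv:2208.13921.
\item Mukherjee, S., Sarkar, P., and Bickel, P. (2021), ``Two provably consistent divide-and-conquer clustering algorithms for large networks,'' \emph{Proceedings of the National Academy of Sciences}, 118.
\item Pisier, G. (1981), ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.
\item Yu, Q. and Polyanskiy, Y. (2023), ``Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations,'' \emph{IEEE Transactions on Information Theory}.
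\item Yun, S.-Y. and Proutiere, A. (2014), ``Community detection via random and adaptive sampling,'' \emph{COLT}.
\item Yun, S.-Y. and Proutiere, A. (2016), ``Optimal cluster recovery in the labeled stochastic block model,'' \emph{NeurIPS}.
\item Yun, S.-Y. and Proutiere, A. (2019), ``Optimal sampling and clustering in the stochastic block model,'' \emph{NeurIPS}.
\item Zhang, H., Guo, X., and Chang, X. (2022), ``Randomized spectral clustering in large-scale stochastic block models,'' \emph{Journal of Computational and Graphical Statistics}, 31.
\end{list}

\end{document}
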